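# How Many Rounds of Supervised Learning Does Distributional Continuous-Time Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft distributional Hamilton–Jacobi–Bellman (HJB) equation describes KL-regularized control of a diffusion when the objective is a function $U$ of the total cost. We determine how many successive rounds of regression on behavioral trajectories are needed to find the optimal value within $\varepsilon$. Regressions are exact, and any number may run in one round. Their labels may use actions, costs and earlier fits, but not raw state coordinates. We assume drift control along the noise directions, bounded Lipschitz coefficients, a fixed positive temperature, and a Lipschitz $U$ with $U''$ bounded above. The worst-case number of rounds over all dimensions is then $\Theta(\log(1/\varepsilon))$, and the lower bound holds for $U(z)=z^2$. For the risk-neutral objective $U(z)=z$, the number is $(1+o(1))\log_2\log(1/\varepsilon)$. By this measure, controlling the distribution of the cost is exponentially harder than controlling its mean.

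## 1 Introduction

Many methods of offline reinforcement learning (RL) are built from supervised learning. They attach labels to logged trajectories, regress the labels on the state, form new labels from the fit, and repeat. Regressions within a round can run in parallel, but the rounds cannot. The number of rounds thus measures how far a control problem is from a single supervised learning problem.

Halperin [1] formulated offline RL in continuous time for an objective $\mathbb E\,U(C)$, where $C$ is the total cost, with a Kullback–Leibler (KL) penalty for leaving the behavioral policy. Adding the accumulated cost to the state leads to a soft HJB equation. That paper suggests that the problem reduces to supervised learning in one step, and that it is no harder than its risk-neutral version. Its solver minimizes a non-convex loss and comes without a convergence guarantee. Here we settle both questions for methods built from exact regressions.

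The difficulty is that the accumulated cost is controlled but carries no noise. The value function can have kinks in this variable, even for $U(z)=z^2$ at positive temperature. At a kink, the agent faces a hard choice between two plans although its policy is soft. We show that order $\log(1/\varepsilon)$ such choices can be nested, each costing one round, and that nothing worse can happen.

Section 2 states the results and sets up a lattice approximation. Section 3 proves the upper bounds, Section 4 constructs the hard environments, and Section 5 gives a summary.

### 1.1 Contributions of this work

The following statements hold under Assumption (A) of Sect. 2.1, for the exact model-free regressions defined in Sect. 2.2.

- **A logarithmic upper bound.** Order $\log(1/\varepsilon)$ linear policy evaluations give the value and an $\varepsilon$-optimal policy. This count does not depend on the dimension, and the value function may have kinks.
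- **A matching lower bound.** In the worst case, every method needs order $\log(1/\varepsilon)$ rounds, already with two actions and $U(z)=z^2$.
- **The risk-neutral count, with its leading constant.** Every method needs $(1-o(1))\log_2\log(1/\varepsilon)$ rounds in the worst case. Soft policy iteration is therefore asymptotically optimal.

### 1.2 Related work

#### 1.2.1 Soft and distributional control

Entropy-regularized control in continuous time was developed in [2], and its execution with sampled actions is analyzed in [3]. State augmentation for a general utility appears in [4]. Mou [5] uses ellipticity to obtain regression-type statistical guarantees for risk-neutral off-policy learning. Ellipticity fails in the cost variable considered here.

#### 1.2.2 Policy iteration

Policy iteration is a form of Newton's method [6]. Ma, Wang and Zhang [7] prove doubly exponential convergence for non-degenerate entropy-regularized drift control. Our risk-neutral upper bound is essentially their result; the lower bound is the new part.

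For deterministic control with numerical viscosity $h$, the error bounds of [8, 9] require at least order $1/h$ iterations to guarantee accuracy $\sqrt h$. Those papers allow general dynamics in several noise-free variables. We treat one noise-free variable coupled to a diffusion of arbitrary dimension.

#### 1.2.3 Artificial viscosity

Viscosity that grows with curvature goes back to von Neumann and Richtmyer [10]. Chaintron and Daudin [11] obtain sharp vanishing-viscosity rates from integrated curvature bounds along an adjoint flow. Lemma 2 is a related estimate at a fixed spatial scale, valid along every admissible policy. We also use pseudo-time damping [12], the exponential transform from the theory of quadratic backward SDEs [13], and Markov chain approximation [14].

#### 1.2.4 Iterated conditional expectations

Our rounds are a version of the rank of Hoover and Keisler [15], who showed that no finite rank determines all higher ones. Revealing the same news early or late is the standard device in that theory. We make it quantitative, with Lipschitz coefficients and a fixed total horizon. Our restriction on labels follows the notion of model-free learning in [16].

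## 2 Soft HJB equation and rounds of regression

### 2.1 The control problem

Let $\mathcal A$ be a compact metric space of actions with a behavioral distribution $\pi_0$. Write $f(x,\pi)=\int f(x,a)\pi(da)$ and $\mathrm{KL}(\pi)=\mathrm{KL}(\pi\|\pi_0)$. On $[0,1]$, the state $X\in\mathbb R^d$ and the accumulated cost $C$ start from $(x_0,0)$ and follow
$$dX=[\mu_0(X)+\sigma(X)\theta(X,\pi_t)]\,dt+\sigma(X)\,dW,\qquad dC=c(X,\pi_t)\,dt.$$
The optimal value is
$$J^\star=\inf\ \mathbb E\Big[U(C_1)+\beta^{-1}\int_0^1\mathrm{KL}(\pi_t)\,dt\Big],$$
where the infimum runs over progressively measurable controls, with auxiliary randomness allowed. The associated equation, with terminal condition $U(C)$, is
$$-\partial_tJ=\mu_0\cdot\nabla_xJ+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2J)-\beta^{-1}\log\int e^{-\beta(\sigma\theta\cdot\nabla_xJ+c\,\partial_CJ)}\pi_0(da).$$
This is the soft HJB equation of [1] with zero discount rate and uncontrolled volatility.

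**Assumption (A).** For some $L\ge1$:

- The functions $\mu_0,\sigma,\theta,c$ are continuous in $a$ and $L$-Lipschitz in $x$, with the Hilbert–Schmidt norm used for $\sigma$.
- They satisfy $|\theta|,|c|,\|\sigma\|_{\rm op}\le L$ and $|\mu_0|\le L\sqrt d$.
- The function $U$ is $L$-Lipschitz, and $U''\le L$ in the sense of distributions.

The matrix $\sigma$ may be degenerate, so time can be a coordinate. The Gaussian actions of [1] must be truncated to satisfy (A).

Unless stated otherwise, constants $K,K',\dots$ and the constants in $\lesssim$ and $\asymp$ depend only on $L$ and $\beta$.

### 2.2 Rounds and main results

A *method* chooses a time step $h=1/N$. In a behavioral trajectory $(X_n,a_n)$, independent actions $a_n\sim\pi_0$ are each held for one step.

1. Initially, the only known statistic at time $n$ is the function $c(X_n,\cdot)$.
2. In each *round*, the method names countably many integrable labels $F$. Each is a Borel function of the actions and of the known statistics along the whole trajectory. The regressions $\mathbb E[F\mid X_n]$ then become known statistics.
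3. After the last round, it outputs a Borel function of the statistics at time $0$.

These rules may depend on $\varepsilon,d,L,\beta,U,\mathcal A,\pi_0$, but not otherwise on the coefficients. The regressions see the full state as an input. Raw coordinates are excluded only from the labels, since otherwise one round would return the entire transition kernel.

**Theorem 1 (distributional control).**

(a) *Under (A), for each $\varepsilon\le1/2$ there is a method with at most $K\log(1/\varepsilon)$ rounds that returns $J^\star$ within $\varepsilon$. Its statistics, together with an internal random counter, define a policy on the time grid whose regularized cost is at most $J^\star+\varepsilon$.*

(b) *Let $L\ge L_0(\beta)$. For each $r\ge1$, there are two problems satisfying (A) whose values differ by at least $e^{-Kr}$, but on which every $r$-round method gives the same output. They have two actions, dimension $3r+2$, and $U(z)=z^2$ on all attainable costs.*

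**Theorem 2 (risk-neutral control).** *Let $U(z)=z$.*

(a) *Under (A), $\log_2\log(1/\varepsilon)+K$ rounds suffice for accuracy $\varepsilon\le1/2$.*

(b) *Let $L\ge L_0(\beta)$. For each $r\ge1$, there are two problems satisfying (A), with two actions and dimension $3r+1$, whose values differ by at least $\exp(-Kr2^r)$, but on which every $r$-round method gives the same output.*

### 2.3 A lattice for the accumulated cost

Replacing $c$ by $c+L$ and $U$ by $U(\cdot-L)$, assume that $c\ge0$. We track the cost by a counter $C\in\delta\mathbb Z$. The spacing $\delta$ is chosen last, small in terms of all other parameters. Take
$$h\le\delta^5,\qquad \rho=\sqrt h,\qquad v(x)=\delta+\operatorname{Var}_{\pi_0}c(x,\cdot).$$
Let $\nabla$ and $\Delta$ be the forward and central second difference quotients in $C$. Let $P_a$ be the one-step kernel of $X$ under action $a$, with $C$ frozen. Write $P_\pi$ for its average and $P_0=P_{\pi_0}$.

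Given a distribution $\pi$ and an artificial viscosity $\nu\in[0,1]$, the chain moves as follows.

- With probability $1-\rho$, an action from $\pi$ is applied and the counter stays put.
- With probability $\rho$, an action from $\pi_0$ is applied. Independently, the counter moves up with conditional probability $\frac h\rho\big(\frac{c(x,\pi)}{\delta}+\frac{\nu v}{2\delta^2}\big)$ and down with conditional probability $\frac h\rho\frac{\nu v}{2\delta^2}$.

The transition operator is
$$T^\pi f=P_0f+h\Big(c(x,\pi_0)\nabla P_0f+\tfrac12\nu v\,\Delta P_0f+\int q[f]\,d\pi\Big),$$
where
$$q[f](a)=q^X[f](a)+\big(c(x,a)-c(x,\pi_0)\big)\nabla P_0f,\qquad q^X[f](a)=\frac{1-\rho}{h}(P_a-P_0)f.$$
Both functions have $\pi_0$-mean zero. We write $\|\cdot\|$ for the norm of $L^2(\pi_0)$.

For a sequence $f_n(x,C)$, the symbol $q[f]$ means $q[f_{n+1}]$, and likewise for $q^X$. Put
$$\mathcal Df=\frac{T^\pi f_{n+1}-f_n}{h},\qquad \mathcal D_0f=\frac{P_0f_{n+1}-f_n}{h},\qquad Q(f)=\frac{T^\pi\big(f_{n+1}-f_n(x,C)\big)^2}{h}.$$
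Then $\mathcal D(f^2)=2f\,\mathcal Df+Q(f)$. Girsanov's theorem gives $\chi^2(P_a\|P_{a'})\lesssim h$. By Cauchy–Schwarz, for every $\pi$ and every constant $m$,
$$h\|q^X[f]\|^2\lesssim P_\pi(f_{n+1}-m)^2,\qquad\text{and so}\qquad \|q^X[f]\|^2\lesssim Q(f).\tag{1}$$
Backward induction gives the *comparison principle*: if $\lambda\ge0$, $(\mathcal D-\lambda)f\le0$ and $f_N\ge0$, then $f\ge0$.

From now on, $J$ denotes the lattice value with $\nu=0$:
$$J_N=U,\qquad J_n=\min_\pi\{T^\pi J_{n+1}+h\,\mathrm{KL}(\pi)/\beta\}.$$

**Lemma 1.**

(i) *We have $|\nabla J|\le L$, $\Delta J\le L$ and $|q[J]|+|\mathcal D_0J|\lesssim1$.*

(ii) *We have $|J_0(x_0,0)-J^\star|\le K_d\sqrt\delta$, where $K_d$ also depends on $d$. The true regularized cost of a lattice policy with viscosity at most $\bar\nu$ exceeds its lattice cost by at most $K\sqrt{\bar\nu}+K_d\sqrt\delta$.*

*Proof.* For fixed $\pi$, the operator $T^\pi$ is an average that commutes with shifts of $C$. Averages and infima preserve the first two bounds. Under a common Brownian motion,
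$$\mathbb E|X_h^{x,a}-X_h^{x',a}|\le(1+Kh)|x-x'|,\qquad \mathbb E|X_h^{x,a}-X_h^{x,a'}|\lesssim h.$$
The first estimate gives $\operatorname{Lip}_xJ_n\le(1+Kh)\operatorname{Lip}_xJ_{n+1}+Kh$. The second then bounds $q^X[J]$, and (i) follows.

The counter minus $\sum_nh\,c(X_n,\pi_n)$ is a martingale with variance $\lesssim\delta+\bar\nu$. In the integrated drift and cost, replacing sampled actions by $\pi_n$ produces a martingale of size $O(\sqrt h)$ and a bias $O(\rho)$. Freezing the state within each step costs $O(\sqrt{dh})$. This proves the last claim. With Gronwall's inequality, it also shows that for $\nu=0$ the continuous control equal to $\pi_n$ on step $n$ has cost within $K_d\sqrt\delta$ of the lattice cost.

Conversely, given a continuous control, let $\pi_n$ be its average over the preceding step, starting with the behavioral distribution. Convexity shows that the KL cost does not increase. The delay costs another $O(\sqrt{dh})$, and the same estimates apply. This randomized, history-dependent policy has lattice cost at least $J_0$. ∎

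The optimal distribution is $\pi^\star\propto e^{-\beta q[J]}\pi_0$, so its density lies in a fixed interval $[1/K,K]$. Call distributions with density in this interval *admissible*. A policy is *greedy* for $Y$ if it minimizes $\int q[Y]\,d\pi+\mathrm{KL}(\pi)/\beta$ among admissible distributions.

Fix a point $(n,x,C)$ and an admissible $\pi$ there. For $y\in\delta\mathbb Z$, put
$$J^y(C)=J(C+y),\qquad g_y=\beta^{-1}\mathrm{KL}\big(\pi\,\|\,\pi_n^\star(x,C+y)\big),\qquad \kappa=2L-\Delta J.$$
Thus $g_y$ is the regret rate of using $\pi$ at the shifted point, and $\kappa\ge\max(L,|\Delta J|)$. The Bellman equation and Lemma 1 give
$$\mathcal DJ^y+\mathrm{KL}(\pi)/\beta=\hat g_y:=g_y+\tfrac12\nu v\,\Delta P_0J^y_{n+1},\qquad -\kappa(C+y)\le\Delta P_0J^y_{n+1}\le L.\tag{2}$$

Between admissible distributions, the KL divergence is bounded. It is also comparable to the squared $L^2$ distance of the densities, and to that of their logarithms. Hence
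$$\|q[J^y-J^{y'}]\|^2\lesssim g_y+g_{y'}.\tag{3}$$
If $\pi$ is greedy for $Y$, then $g_0\le\int q[J-Y]\,d(\pi-\pi^\star)\lesssim\sqrt{g_0}\,\|q[Y-J]\|$. Therefore
$$g_0\lesssim\min\big(\|q[Y-J]\|^2,1\big).\tag{4}$$

## 3 Learning the soft HJB equation in logarithmically many rounds

The solver resolves $J$ at a spatial scale $s$ and then halves $s$. To make each halving cost a bounded number of rounds, both the error tolerance and the viscosity follow the local curvature of $J$.

### 3.1 Measuring curvature at a given scale

For $\sqrt\delta\le s\le1$, let $k(y)\propto(1+y^2/s^2)^{-3}$ be a probability distribution on $\delta\mathbb Z$. Define
$$\Omega=\Omega_s=\sum_yk(y)\,\big(J-J^y+Ly^2\big).\tag{5}$$
Summation by parts gives
$$\Omega=\tfrac12\sum_yk(y)\sum_u\delta\,(|y|-|u|)_+\,\kappa(C+u)\asymp\sum_u\frac{\delta\,s^5}{(s+|u|)^4}\,\kappa(C+u).\tag{6}$$
Put $m_y=\delta\sum_{-|y|<u\le|y|}\kappa(C+u)$. From (5), (6) and Lemma 1 we read off the following, for $M\ge1$ with $s/M\ge\sqrt\delta$:
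$$\begin{gathered}
s^2\lesssim\Omega\lesssim s,\qquad \Omega(C+y)\lesssim(1+|y|/s)^4\,\Omega(C),\qquad M^{-5}\Omega_s\lesssim\Omega_{s/M}\lesssim\Omega_s/M,\\
k*\Omega\lesssim\Omega,\qquad k*\kappa\lesssim\Omega/s^2,\qquad \sum_yk(y)m_y\lesssim\Omega/s,\qquad |\mathcal D_0\Omega|\lesssim1.
\end{gathered}\tag{7}$$
In particular, $P_0\Omega_{n+1}\lesssim\Omega_n$.

Set $w=1+v\Omega/s^2$. The next lemma says that, along any admissible policy, curvature decays at rate $w$ unless the policy pays regret to prevent it.

**Lemma 2.** *There are constants $\gamma,\zeta_0\in(0,1)$ and functions $B=B_s$ and $\Gamma$, with $\Omega\le J-B\le\Gamma\lesssim\Omega$, that have the following property. For every admissible $\pi$ and every $\nu\le\zeta_0\Omega$,*
$$\mathcal DB+\mathrm{KL}(\pi)/\beta\ge\gamma\,v\Omega^2/s^2,\tag{8}$$
$$\mathcal D\Gamma\le3g_0-\gamma\big(w\Gamma+\|q[\Gamma]\|^2\big).\tag{9}$$

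*Proof.* Let $d_y=J^y-J^{-y}$. Let $\sum'$ run over $|y|\le1/(16L)$, where $|d_y|\le1/8$. Set
$$B^\circ=k*J+{\sum}'k(y)d_y^2,\qquad \mathcal G=\tfrac12\sum k(y)g_y+{\sum}'k(y)Q(d_y).$$
By (2), $\mathcal D(d_y^2)=2d_y(\hat g_y-\hat g_{-y})+Q(d_y)$. Since $d_{-y}=-d_y$, the coefficient of $k(y)\hat g_y$ in $\mathcal DB^\circ+\mathrm{KL}(\pi)/\beta$ is $1$ or $1+4d_y$. It therefore lies in $[1/2,3/2]$. By (2) and (7),
$$\mathcal DB^\circ+\mathrm{KL}(\pi)/\beta\ge\mathcal G-K\zeta_0\,v\Omega^2/s^2.$$

Next we bound $\mathcal G$ from below. By (1) and (3),
$$(v-\delta)\,|\nabla P_0d_{y,n+1}|^2\le2\|q[d_y]\|^2+2\|q^X[d_y]\|^2\lesssim g_y+g_{-y}+Q(d_y).$$
For $y>0$ we have $\nabla P_0d_{y,n+1}=4Ly-m_y+O(h/\delta)$. In (6), the terms with $|y|>1/(16L)$ contribute $O(s^2)$. Cauchy–Schwarz thus gives
$$\Omega\lesssim s^2+{\sum}'k(y)|y|m_y\lesssim s^2+s\Big({\sum}'k(y)m_y^2\Big)^{1/2}.$$
It follows that $v\Omega^2/s^2\lesssim\mathcal G+s^2$.

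Take $\zeta_0$ small, and set $B=B^\circ-Ks^2(2-nh)$ with $K$ large. Then $\Omega\le J-B\lesssim\Omega$, and (8) holds with an extra term $\mathcal G/2$ on the right.

Now let $\Gamma=(2-nh)(J-B)$. By (2),
$$\mathcal D\Gamma\le2g_0+L\nu v-\mathcal G/2-\gamma v\Omega^2/s^2-\Omega,$$
and $L\nu v\le\Omega/2$ for small $\zeta_0$. To obtain (9) with a smaller $\gamma$, it remains to check that
$$\|q[\Gamma]\|^2\lesssim g_0+\mathcal G+v\Omega^2/s^2.$$
For the part $J-k*J$, this follows from (3). For the squares, use $\|q^X[d_y^2]\|^2\lesssim Q(d_y)$ from (1), the bound $|\nabla(d_y^2)|\le m_y$, and (7). ∎

### 3.2 Damped policy evaluation

Fix a small constant $\alpha_*$, and then small constants $\eta$ and $s_0$. All three depend only on $L$ and $\beta$. Let $s\le s_0$. Suppose we know functions $\hat\Omega$ and $R$ with
$$\Omega/2\le\hat\Omega\le2\Omega,\qquad -\alpha_*\Gamma\le R-J\le\alpha\Gamma,\qquad 0<\alpha\le\alpha_*/2.$$
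For $0<\zeta\le\zeta_0/2$, put
$$\nu=\zeta\hat\Omega,\qquad \lambda=\frac{1+v\hat\Omega/s^2}{\eta}\in\Big[\frac{w}{2\eta},\frac{2w}{\eta}\Big].$$
The damped value $Y^\pi$ solves the linear equation
$$\mathcal DY+\mathrm{KL}(\pi)/\beta+\lambda(R-Y)=0,\qquad Y_N=U.\tag{10}$$
It is the value of the chain that is stopped with probability $h\lambda/(1+h\lambda)$ per step and then pays $R$.

Solving (10) takes one round. The label sums the payoff over all paths of the counter, and weights each step of the first kind by $(d\pi/d\pi_0)(a_n)$. Multiplying the label for time $n+1$ by countably many test functions of $a_n$ gives $q[Y]$ in the same round.

**Lemma 3 (starting policy).** *One round produces an admissible policy with $Y^\pi\le J+\alpha_*\Gamma$.*

*Proof.* For a large constant $K$, solve
$$\mathcal D_0\tilde R+(K/\hat\Omega)(R-\tilde R)=0,\qquad \tilde R_N=U,$$
and let $\pi$ be greedy for $k*\tilde R$. Put $f=\tilde R-J$. Since $|\mathcal D_0J|+|\mathcal D_0\Omega|\lesssim1$, comparison with multiples of $\Omega$ gives $|f|\lesssim\Omega$. The equation then gives $|\mathcal D_0f|\lesssim1$.

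Up to a constant, $k*\tilde R-J=k*f-\Omega$. We have $|\nabla k|\lesssim k/s$, $|\Delta k|\lesssim k/s^2$ and $|\nabla\Omega|\le\sum k(y)m_y$. So (4) and (7) imply
$$g_0\lesssim v\Omega^2/s^2+k*\|q^X[f]\|^2+\|q^X[\Omega]\|^2.$$
We bound the last two terms by drifts of squares.

Under the kernel $(1-\rho)P_\pi+\rho P_0$, with $C$ frozen, (1) shows that the drift of $f^2$ is at least
$$\|q^X[f]\|^2/K-K|f|\big(1+\|q^X[f]\|\big)\ge\|q^X[f]\|^2/K'-K'|f|.$$
Since $k*f^2\lesssim s\Omega$, counter moves change the drift of $k*f^2$ by at most $K(1/s+\nu/s^2)\,s\Omega\lesssim\Omega$. Hence
$$k*\|q^X[f]\|^2\lesssim\mathcal D(k*f^2)+K\Omega.$$

Let $n_-$ be the negative part of $\nu v\,\Delta P_0J_{n+1}$. Then $\mathcal D\Omega=\hat g_0-\sum k(y)\hat g_y\ge-n_-/2-K$, so
$$\|q^X[\Omega]\|^2\lesssim Q(\Omega)\le\mathcal D(\Omega^2)+\Omega\,(n_-+K).$$

Set $\mathcal F=K(k*f^2+\Omega^2)$, so that $\mathcal F\lesssim s\Omega$. We have shown that $2g_0\le\mathcal D\mathcal F+K'w\Gamma+K'\Omega n_-$. For small $s_0$, we have $K'\Omega\le1/2$ and $\mathcal F\le\alpha_*\Gamma/4$. By (2),
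$$g_0+\hat g_0\le\mathcal D\mathcal F+K''w\Gamma.$$
Finally, (2), (9) and (10) give
$$(\mathcal D-\lambda)\big(\alpha_*\Gamma-\mathcal F-Y^\pi+J\big)\le3\alpha_*g_0+\hat g_0-\mathcal D\mathcal F-\lambda\alpha_*\Gamma/4.$$
The right side is nonpositive for small $\eta$. The comparison principle completes the proof. ∎

**Lemma 4 (contraction).** *Let $0<\underline\alpha\le\alpha$ and $\alpha'=(1-\gamma\eta/8)\alpha$. Let $\zeta$ be small in terms of $\underline\alpha$. There is $\Lambda=\Lambda(\underline\alpha,\zeta,L,\beta)$ with the following property. If $\pi$ is admissible, $|Y^\pi-J|\le\alpha_*\Gamma$, and $\pi'$ is greedy for $Y^\pi$, then*
$$Y^\pi-Y^{\pi'}\ge e^{-\Lambda}\,\big(Y^\pi-J-\alpha'\Gamma\big)_+.$$

*Proof.* In this proof, $\mathcal D$ and $g_0$ refer to $\pi'$. Put $E=Y^\pi-J$ and $f=E-\alpha'\Gamma$. Greediness gives a residual $\varrho\ge0$ with
$$(\mathcal D-\lambda)(Y^\pi-Y^{\pi'})=-\varrho,\qquad (\mathcal D-\lambda)E=-\varrho-\hat g_0-\lambda(R-J).$$
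Our choices ensure that $\lambda(\alpha-\alpha')\Gamma+L\nu v/2\le\gamma\alpha'w\Gamma$. By (9),
$$(\mathcal D-\lambda)f\ge-\varrho-(1+3\alpha')g_0+\gamma\alpha'\|q[\Gamma]\|^2.\tag{11}$$

Let $\Phi=\Gamma\,(e^{\Lambda f/\Gamma}-1)/\Lambda$. We claim that
$$(\mathcal D-\lambda)\Phi_+\ge-e^\Lambda\varrho.\tag{12}$$
Since $\Phi_+$ vanishes at time $N$, comparison then gives $e^\Lambda(Y^\pi-Y^{\pi'})\ge\Phi_+\ge f_+$, which is the lemma.

Inequality (12) is immediate where $f\le0$. Fix a point where $z=f/\Gamma>0$, and treat $z$ as a constant. Define
$$u=f_{n+1}-z\Gamma_{n+1},\qquad \tilde z=z-\frac{1-e^{-\Lambda z}}{\Lambda},\qquad \Psi(u,\Gamma)=\frac\Gamma\Lambda\big(e^{\Lambda u/\Gamma}-1\big)-u.$$
Direct expansion gives
$$\Phi_{n+1}-\Phi_n=e^{\Lambda z}\big[(f_{n+1}-f_n)-\tilde z(\Gamma_{n+1}-\Gamma_n)+\Psi(u,\Gamma_{n+1})\big].$$
We have $\Phi\le e^{\Lambda z}f$, $0\le\tilde z\le z$ and $\alpha'+z\le\alpha_*$. For $\Lambda\ge2/\alpha'$, we also have $\alpha'+\tilde z\ge(\alpha'+z)/2$. Using (9) and (11),
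$$e^{-\Lambda z}(\mathcal D-\lambda)\Phi\ge-\varrho-2g_0+\tfrac\gamma2(\alpha'+z)\|q[\Gamma]\|^2+h^{-1}T^{\pi'}\Psi.\tag{13}$$

Since $E_{n+1}=(\alpha'+z)\Gamma_{n+1}+u$, inequality (4) gives
$$g_0\lesssim(\alpha'+z)^2\|q[\Gamma]\|^2+\|q^X[u]\|^2+\min(vp^2,1),\qquad p=|\nabla P_0u|.\tag{14}$$
For small $\alpha_*$, the first term is absorbed in (13). We absorb the other two using the fact that $\Psi$ is jointly convex and
$$\Psi(u,\Gamma)\ge\tfrac13\min\big(\Lambda u^2/\Gamma,\,|u|\big).$$

*Steps of the first kind.* Since $|u|\le\Gamma_{n+1}\lesssim s$, we have $\Psi\gtrsim u^2/s$. By (1), these steps contribute $\gtrsim\|q^X[u]\|^2/s$ to the last term of (13). For small $s_0$, this absorbs the second term of (14).

*Steps of the second kind.* These reach each of $C$ and $C+\delta$ with probability at least $h\nu v/(2\delta^2)$. At one of the two points, $|P_0u|\ge\delta p/2$. At both, $P_0\Gamma_{n+1}\lesssim\Omega$. By Jensen's inequality and $v\ge\delta$, their contribution is
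$$\gtrsim\frac{\nu v}{\delta^2}\min\Big(\frac{\Lambda\delta^2p^2}{\Omega},\,\delta p\Big)\gtrsim\min\big(\Lambda\zeta,\ \nu/\sqrt\delta\big)\,\min(vp^2,1).$$
As $\nu\gtrsim\zeta s^2$, this absorbs the third term for large $\Lambda$ and small $\delta$.

The right side of (13) is therefore at least $-\varrho$. Since $\Phi_+\ge\Phi$, with equality at the chosen point, (12) follows. ∎

### 3.3 The solver

**Proposition 5.** *There is $\alpha_1>0$ with the following property. Let $s\le s_0$ and $0<\alpha_0\le\alpha_1$, and suppose a known function $Y$ satisfies $|Y-J|\le\alpha_1\Omega$. Then a number of rounds depending only on $\alpha_0,L,\beta$ produces $R$, $\pi$ and the solution $Y^\pi$ of (10), with both $R$ and $Y^\pi$ within $\alpha_0\Omega$ of $J$.*

*Proof.* Define $\hat\Omega$ by (5) with $Y$ in place of $J$. By (7), $|\hat\Omega-\Omega|\lesssim\alpha_1\Omega$. For small $\alpha_1$, we thus have $\Omega/2\le\hat\Omega\le2\Omega$, and $R=Y+2\alpha_1\hat\Omega$ satisfies $J\le R\le J+\alpha_*\Gamma/2$.

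Choose $\underline\alpha$ with $2\underline\alpha\Gamma\le\alpha_0\Omega$. Using (7), choose $M$ with $J-B_{s/M}\le\alpha_0\Omega$. Then choose $\zeta$ small enough for Lemma 4 and for $\nu\le\zeta_0\Omega_{s/M}$. None of these choices depends on $s$.

By (8) and comparison, $R\ge B_{s/M}$ implies $Y^\pi\ge B_{s/M}$ for every admissible policy. All functions produced below are therefore at least $J-\alpha_0\Omega$.

Suppose that $R-J\le\alpha\Gamma$ with $\alpha\ge\underline\alpha$. Start from the policy of Lemma 3 and run policy iteration for (10). By Lemma 4 the values decrease, and after $j$ steps
$$Y^\pi-J\le\big(\alpha'+\alpha_*(1-e^{-\Lambda})^j\big)\Gamma.$$
A bounded number of steps brings this below $(1-\gamma\eta/16)\alpha\Gamma$. Replace $R$ by this value and repeat, until the new coefficient falls below $\underline\alpha$. The last $R$ that was used has coefficient at most $2\underline\alpha$. ∎

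*Proof of Theorem 1(a).* Fix $\alpha_0$ small compared with $\alpha_1$ and $\eta$.

*Initialization at scale $s_0$.* All recursions run backward in time, so Proposition 5 also holds on every window $[t,1]$. Start at $t=1$, where $J=U$. Given accuracy $\alpha_0\Omega$ on $[t,1]$, extend the approximation to $[t-\tau,1]$ by $Y_n=P_0Y_{n+1}$, which takes one round. By Lemma 1 and (7), the error is at most $\alpha_0\Omega+K\tau$. This is below $\alpha_1\Omega$ for a small constant $\tau$, so the proposition restores accuracy $\alpha_0\Omega$. After boundedly many repetitions we reach $t=0$.

*Halving the scale.* By (7), $\alpha_0\Omega_s\le\alpha_1\Omega_{s/2}$. Each application of the proposition thus lets us halve $s$. We stop when $s$ is a small multiple of $\varepsilon^2$. This takes $O(\log(1/\varepsilon))$ rounds and leaves an error $O(s)$. Lemma 1 gives the claim about $J^\star$.

*The policy.* Run the last policy with its viscosity but without stopping. Let $Y^\infty$ be its lattice value, and put $I=\mathbb E\sum_nh\,v\Omega^2/s^2$. By (10) and (8),
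$$Y^\infty-Y^\pi=\mathbb E\sum_nh\lambda(Y^\pi-R)\lesssim\frac{\alpha_0}{\eta}(s+I),\qquad \gamma I\le Y^\infty-B.$$
Since $Y^\pi-B\lesssim s$ and $\alpha_0/\eta$ is small, we get $I\lesssim s$ and $Y^\infty\le J+Ks$. As $\nu\lesssim s$, Lemma 1 bounds the true cost by $J^\star+\varepsilon$. ∎

*Proof of Theorem 2(a).* Take $\nu=\lambda=0$ and run policy iteration from $\pi_0$. The error $E=Y^\pi-J$ is nonnegative and independent of $C$. Let $M(t)$ be its supremum over times at least $t$.

Under the next policy, $\mathcal DE=-\varrho-g_0\le0$. Hence $\mathcal D(E^2-2M(t)E)\ge Q(E)$ on $[t,1]$. Summation gives $\mathbb E\sum hQ(E)\le M(t)^2$. By (1) and (4), the next error is
$$\mathbb E\sum hg_0\le KM(t)^2.$$
Regret rates are bounded, so $M(t-\tau)\le M(t)+K'\tau$ for every iterate. Each iteration therefore lengthens the window on which $KM\le1/2$ by a constant. Once this window is $[0,1]$, another $j$ iterations give $KM\le2^{-2^j}$. ∎

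## 4 Hard environments

### 4.1 Early and late news

Let $\mathcal A=\{-1,1\}$ with $\pi_0$ uniform. Let $W=(W^1,W^2)$ and $\theta=(0,\Theta a)$, and make time a coordinate. To *draw* a variable in a time window, we use a coordinate that starts at $0$ and whose volatility is a tent function of slope $1$ on that window. We divide its value by the $L^2$ norm of the tent. Variables drawn with $W^1$ are standard normal, while those drawn with $W^2$ can be steered.

Divide $[0,1/2]$ into equal stages $k=r,r-1,\dots,1$, in this order. Stage $k$ starts at time $T_k$, and $T_0=1/2$. It consists of four equal windows:

1. A *hidden* variable $G_k$ is drawn with $W^1$.
2. The action may affect the cost.
3. A *public* variable $G_k''$ is drawn.
4. A hidden variable $G_k'$ is drawn with $W^1$.

The controller and the regressions see all coordinates. The words "hidden" and "public" only name their roles in the proof.

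Fix a small $\omega>0$. Let $\chi$ rise linearly from $0$ to $1$ on $[-\omega,\omega]$ and be constant elsewhere. Let $\psi$ fall linearly from $1$ to $0$ on $[1/\omega,1/\omega+1]$ and be constant elsewhere. The two environments differ only in a constant $u_r\in\{0,1\}$. Define
$$u_{k-1}=\chi\big(G_k\cos\phi_k+G_k'\sin\phi_k\big),\qquad \phi_k=\tfrac\pi2\,u_k\,\psi\big(|(G_k,G_k')|\big).$$
If $u_k=0$, then $u_{k-1}$ is revealed in the first window. If $u_k=1$, it equals $\chi(G_k')$ outside an event of probability $O(\omega)$. A rotation whose angle depends only on the radius preserves the Gaussian law. So the law of $u_{k-1}$ does not depend on $u_k$.

For parameters $\ell_0>0$ and $|z_k|\le\ell_0$, put
$$b_k=\chi(G_k''),\qquad Z_0=\ell_0u_0,\qquad Z_k=b_kz_k+(1-b_k)Z_{k-1}.$$
The amount $Z_r$ is paid during $[1/2,5/8]$, at a tent-shaped rate. All other costs will depend only on time, the action and public coordinates.

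Each step of these recursions is Lipschitz with a constant depending only on $\omega$. The normalization contributes a factor $O(r^{3/2})$. Thus the payment satisfies (A) when $\ell_0=e^{-K_0r}$ with $K_0$ large.

**Lemma 6.** *Every $r$-round method gives the same output in the two environments.*

*Proof.* Let $X_t^j$ consist of $t$, the public coordinates, the hidden coordinates of stages at most $j$, and $u_j\mathbf 1\{t>T_j\}$. We show that after $j\le r$ rounds, each statistic at time $t$ is a function of $X_t^j$, and that this function is the same in both environments.

This holds for $j=0$ by the form of the cost. Assume it for $j<r$. Note that $X_t^j$ is a fixed function of $X_t^{j+1}$. A label $F$ in the next round is a fixed function of the actions and the path of $X^j$. Under the behavioral policy, the actions and public paths are independent of all hidden noise.

*Case $t\le T_{j+1}$.* The variable $u_j$ and the hidden noise of stages at most $j$ have the same joint law in both environments. They are independent of $X_t$, the actions and the public paths. Integrating them out shows that $\mathbb E[F\mid X_t]$ is a common function of time and the public coordinates.

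*Case $t>T_{j+1}$.* The label is a fixed function of $u_{j+1}$, the actions, the public paths and the hidden noise of stages at most $j+1$. The last three are independent of the hidden coordinates of earlier stages, which determine $u_{j+1}$. So $\mathbb E[F\mid X_t]$ is a common function of $X_t^{j+1}$.

Finally, $T_r=0$, so $X_0^r$ is the same in both environments. ∎

The proof also allows labels to use $W^2$, and hence the Girsanov likelihood ratios employed in [1]. It remains to separate the two optimal values.

### 4.2 A quadratic objective

*Proof of Theorem 1(b).* Draw all $G_k''$ with $W^1$. Let $U(z)=z^2$ on an interval containing all attainable costs, and extend it linearly.

Consider a window in which only time moves and $c=A(t)a$, with $A$ a tent function. It acts on value functions by
$$\mathcal Sf(C)=\min_y\{f(C+y)+\mathcal L(y)\},$$
where $\mathcal L$ is even and strictly convex, $\mathcal L(0)=0$, and
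$$H(q):=\min_y\{qy+\mathcal L(y)\}=-\beta^{-1}\int\log\cosh\big(\beta A(t)q\big)\,dt.$$
The function $\mathcal L$ is smooth inside its domain, and its slope is infinite at the ends.

**Step 1: creating a kink.** During $[3/4,7/8]$, draw a public variable $G$ with $W^2$. During $[7/8,1]$, pay an amount $\Xi\in[-1,1]$, where $\Xi$ is an odd Lipschitz function of $G$ equal to its sign for $|G|\ge\omega'$. The value $\varphi_1(C)$ at time $3/4$ is even.

For large $\Theta$, the constant mean action $-\Theta^{-1/2}$ makes $\Xi=-1$ with high probability, at small KL cost. This gives $\varphi_1(1)\le1/4$. With $\Theta$ fixed, Girsanov's theorem shows that $\mathbb P(|G|<\omega')\to0$ as $\omega'\to0$, uniformly over controls. So $\varphi_1(0)\ge3/4$ for small $\omega'$.

On $[5/8,3/4]$, use a cost $A(t)a$ large enough that $\mathcal L(1)\le1/4$, and put $\varphi=\mathcal S\varphi_1$. At $C=0$, the choice $y=1$ beats $y=0$. By symmetry there is a minimizer $y^*>0$, and
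$$\varphi(C)\le\varphi_1(y^*)+\mathcal L(y^*-C)=\varphi(0)-\mathcal L'(y^*)C+o(C).$$
The function $\varphi$ is even and semiconcave. It follows that, for some $p>0$,
$$\varphi(C)=\varphi(0)-p|C|+o(C).\tag{15}$$
These choices depend only on $\beta$, and they determine $L_0(\beta)$. All value functions below are $L$-Lipschitz in $C$, with second derivative at most $L$.

**Step 2: the induction hypothesis.** In the second window of stage $k$, let
$$c=a\,A_k(t)\prod_{j>k}(1-b_j).$$
Let $f_k^u(C)$ be the value at time $T_k$ when $u_k=u$ and $b_j=0$ for all $j>k$. Then $f_0^u(C)=\varphi(C+\ell_0u)$. At the end of stage $k$, the value is $f_{k-1}^{u_{k-1}}(C)$ if $b_k=0$, and $\varphi(C+z_k)$ if $b_k=1$.

We choose $z_k$ and $A_k$ so that the following holds, with a constant $\vartheta>0$:

> On some interval $I_k\subset[-\ell_0,0]$ of length $\ell_k=\vartheta^k\ell_0$, the mean slope of $f_k^0-f_k^1$ has absolute value at least $p/4$.

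For $k=0$ and small $\ell_0$, this follows from (15).

**Step 3: passing to an almost linear piece.** Assume the claim for $k-1$. Fix a small $\eta>0$, and split $I_{k-1}$ into $M$ equal parts. The slopes of $f_{k-1}^0$ and $f_{k-1}^1$ each have total variation at most $4L$ on $I_{k-1}$. So on all but $8L/\eta$ parts, both slopes oscillate by at most $\eta$. If $M\ge128L^2/(\eta p)$, one such part has mean slopes $p_0,p_1$ with $|p_0-p_1|\ge p/8$.

Let $\ell=\ell_{k-1}/M$ be the length of this part, and let $-z_k$ be its midpoint. Use the coordinate $y=C+z_k$. Choose the tent $A_k$ so that
$$\tau:=\beta\int A_k^2\,dt=\frac{\ell}{4L}.$$
For large $K_0$, this cost satisfies (A), and $-\tau\le H''\le-\tau/2$ on $[-L,L]$. When $\mathcal S$ acts on an $L$-Lipschitz function, the minimizing displacement is at most $\tau L=\ell/4$. Hence $\mathcal S$ is nonexpansive from the supremum norm on $|y|\le\ell/2$ to that on $|y|\le\ell/4$.

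Let $V(y)$ be the value at the end of stage $k$. Then $f_k^u=\mathbb E\,\mathcal S\,\mathbb E[V\mid G_k]$. Outside an event of probability $O(\omega)$, we have $b_k=\mathbf 1\{G_k''>0\}$, and $u_{k-1}$ equals $\mathbf 1\{G_k>0\}$ if $u=0$ and $\mathbf 1\{G_k'>0\}$ if $u=1$.

Put $F_q(y)=(qy-p|y|)/2$ and $\bar p=(p_0+p_1)/2$. Subtract $V(0)$, and use (15) with $\ell_0$ small. On $|y|\le\ell/4$, up to additive constants,
$$f_k^0=\tfrac12(\mathcal SF_{p_0}+\mathcal SF_{p_1})+O\big((\eta+\omega)\ell\big),\qquad f_k^1=\mathcal SF_{\bar p}+O\big((\eta+\omega)\ell\big).\tag{16}$$

**Step 4: early news splits the kink.** The function $F_q$ is the minimum of two linear functions, and $\mathcal S$ adds $H$ of the slope to each. Therefore
$$\mathcal SF_q(y)=\tfrac q2y-\tfrac p2|y-y(q)|+\text{const},\qquad y(q)=-\frac{H(\frac{q+p}2)-H(\frac{q-p}2)}{p}.$$
For $|q|\le L$, we have $|y(q)|\le\ell/4$ and $y'(q)\ge\tau/4$.

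Between $y(p_0)$ and $y(\bar p)$, the two main terms in (16) have slopes that differ by exactly $p/2$. This interval has length at least
$$\frac\tau4\cdot\frac p{16}=\frac{p\,\ell}{256L}=:\ell_k.$$
The ratio $\ell_k/\ell$ does not depend on $\eta$, $\omega$ or $M$. For small enough $\eta$ and $\omega$, the errors in (16) thus change the mean slope by at most $p/4$. This proves the claim with $\vartheta=p/(256LM)$.

At one endpoint of $I_r$, the values $f_r^0$ and $f_r^1$ differ by at least $p\ell_r/8\ge e^{-Kr}$. Adding that endpoint to the payment $Z_r$ moves it to $C=0$. Lemma 6 completes the proof. ∎

### 4.3 The risk-neutral objective

*Proof of Theorem 2(b).* Take $\Theta=1$ and $z_k=0$, and draw the $G_k''$ with $W^2$. The only cost is $Z_r=\ell_0u_0\prod_k(1-b_k)$.

Let $f_k^u(m)$ be the value at time $T_k$ when $u_k=u$ and $\prod_{j>k}(1-b_j)=m$. It is $\ell_0$-Lipschitz in $m$ and vanishes at $m=0$. Put $\Delta_k=|f_k^1(1)-f_k^0(1)|$, so that $\Delta_0=\ell_0$.

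In the third window of stage $k$, the optimal value $\mathcal E[\xi]$ of a terminal payoff $\xi$ is the initial value of the backward SDE
$$Y_t=\xi+\int_t H(z_{t'})\,dt'-\int_t z_{t'}\,dW^2_{t'},\qquad H(z)=-\beta^{-1}\log\cosh(\beta z),$$
with integrals running to the end of the window. Set
$$\xi_u=f_{k-1}^u(1-b_k),\qquad \bar\xi=\int\xi_u\,P(du\mid G_k),$$
where $P(\cdot\mid G_k)$ is the conditional law of $u_{k-1}$ when $u_k=1$. The unconditional law of $u_{k-1}$ does not depend on $u_k$, so
$$f_k^1(1)-f_k^0(1)=\mathbb E\Big[\mathcal E[\bar\xi]-\int\mathcal E[\xi_u]\,P(du\mid G_k)\Big].\tag{17}$$

Fix $G_k$. Let $z^u$ and $\bar z$ be the integrands for $\xi_u$ and $\bar\xi$. Translation invariance preserves the small Lipschitz constants of these payoffs, so both integrands are bounded by $1$. Let $\mathbb Q$ be the optimal law for $\bar\xi$, with Brownian motion $W^{\mathbb Q}$. Subtracting the two equations gives
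$$\mathcal E[\xi_u]-\mathcal E[\bar\xi]=\xi_u-\bar\xi-\int R_u\,dt-\int(z^u-\bar z)\,dW^{\mathbb Q},\tag{18}$$
where
$$R_u=H(\bar z)+H'(\bar z)(z^u-\bar z)-H(z^u)\asymp|z^u-\bar z|^2.$$

Put $D_u=\mathbb E^{\mathbb Q}\int R_u\,dt$. By (18), the bracket in (17) equals $\int D_u\,P(du\mid G_k)$, which is nonnegative. By (18) and Itô's isometry, $\xi_1-\xi_0$ is within $K\sqrt{D_0+D_1}$ of a constant in $L^1(\mathbb Q)$.

However, $\xi_1-\xi_0$ equals $0$ on $\{b_k=1\}$ and $\pm\Delta_{k-1}$ on $\{b_k=0\}$. Both events have $\mathbb Q$-probability bounded below, because the control shifts $G_k''$ by at most $1$. Hence $D_0+D_1\gtrsim\Delta_{k-1}^2$.

When $|G_k|\le1$, each of $u=0$ and $u=1$ has conditional probability at least $1/4$. Thus $\Delta_k\ge\Delta_{k-1}^2/K$, and
$$\Delta_r\ge(\ell_0/K)^{2^r}\ge\exp(-K'r2^r).$$
Lemma 6 completes the proof. ∎

## 5 Summary

Under Assumption (A), and for methods built from exact model-free regressions, the soft distributional HJB equation needs $\Theta(\log(1/\varepsilon))$ rounds in the worst case. Its risk-neutral version needs $(1+o(1))\log_2\log(1/\varepsilon)$. Neither reduces to a fixed number of rounds. The exponential gap between them comes from kinks in the accumulated cost, and it is present for a quadratic objective.

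These results count rounds only. They give no bound on sample size or running time, and the constant in Theorem 1(a) is large. The lower bounds do not apply to methods that learn the transition model, or that minimize a non-convex loss directly as in [1]. We have not determined whether the equation can be solved through its kinks at a total cost polynomial in $d$ and $1/\varepsilon$.
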